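# Bounding the Finite-Step Martin Kernel with One Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-step Green and Martin kernels of random walks (RWs) serve as structural encodings (SEs) for Graph Transformers. Their main theoretical guarantee, due to Lee et al., states that the finite-step Martin kernel approximates a hitting probability, with both an additive and a multiplicative error bound. In this work, we give a simpler proof of this theorem. We compare the visits of a trajectory to the target node before the horizon with its visits in a window that opens at its first arrival. One expectation then gives all four inequalities of the theorem, on and off the diagonal, without auxiliary lemmas. The argument holds on any countable graph and slightly improves the bound on the diagonal. We also prove the accompanying expressiveness theorems, using examples that can be checked by hand.

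## 1 Introduction

Graph Transformers rely on SEs to make the input graph visible to global attention. A widely used SE is Relative Random Walk Probabilities (RRWP) (1), which lists the first few transition probabilities between two nodes. Lee et al. (2) proposed two alternatives: the *Green Kernel Structural Encoding* (GKSE), which records expected numbers of visits, and the *Martin Kernel Structural Encoding* (MKSE), which records ratios of these numbers.

For a transient RW run forever, such a ratio is exactly a hitting probability. At a finite horizon it is not, because a late arrival leaves less time for further visits. Theorem 2 of (2) controls the discrepancy. We regard it as the main theorem of that paper, since it justifies the definition of MKSE and has by far the longest proof. That proof establishes two lemmas for the first hitting time and then transfers each of them to the first return time.

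In this study, we work with the first return time throughout and give every arrival the same amount of time for further visits. The theorem then becomes the average of one chain of inequalities between visit counts.

We make three contributions. (i) We prove the approximation theorem in full with one application of the Markov property. (ii) We sharpen its additive bound on the diagonal and show that each of its four inequalities can be an equality. (iii) We give self-contained proofs of the other three theorems in the main text of (2), keeping their numbering. For Theorem 4, we make explicit a necessary condition on the encoding dimension.

## 2 Related Work

**Hitting Probabilities and Visit Counts.** The closest work is (2), which contains the only proof of the approximation theorem known to us. We retain its observation that a time interval contains at most one visit per step. Ratios of truncated Green kernels are classical in the ratio limit theory of Doeblin and Chung, where they are treated with the first-entrance formula (3). This formula also appears in the proof of Lemma 3 in (2). Counting visits in a window that opens at a hitting time is a standard device as well: it is the usual way to bound a hitting probability by a Green kernel at twice the horizon. We do not claim this device as new. Our contribution is to choose the stopping time and the window length so that a single comparison gives the whole theorem. For Martin kernels and the probability of hitting a set, see (4).

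**Expressiveness of Structural Encodings.** Zhang et al. (5) introduced the Generalized Distance Weisfeiler-Lehman test (GD-WL). Ma et al. (1) showed that it is strictly stronger with RRWP than with the shortest path distance (SPD), and (2) adapted their argument to GKSE and MKSE. Both separate the tests with the 20-node Desargues and dodecahedral graphs. We follow their refinement argument but use the triangular prism and $K_{3,3}$, a standard pair in the Weisfeiler-Lehman literature (see, e.g., (6)). Limitations of truncated walk encodings are studied in (7).

## 3 Mathematical Background

### 3.1 Random Walks and Visit Counts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite or countable graph, possibly directed and with loops. Let $\mathbf P$ be a nonnegative kernel that is positive exactly on $\mathcal E$ and has row sums at most 1. This includes the simple RW $\mathbf P=\mathbf D^{-1}\mathbf A$ and the generalized RWs of (2). Any missing probability is sent to an absorbing state outside $\mathcal V$, so that the walk $X_0,X_1,\dots$ is defined at all times.

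We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation when $X_0=x$, and $\mathbb E_x[\xi\,;B]$ for $\mathbb E_x[\xi\mathbb 1_B]$. For a target node $y$, the *visit count* and the *first return time* are

$$N_y[a,b]=\#\{i: a\le i\le b,\ X_i=y\},\qquad \tau_y^+=\min\{i\ge1:X_i=y\}, \tag{1}$$

with $\min\emptyset=\infty$. Since $\mathbb P_x[X_i=y]=\mathbf P^i(x,y)$, linearity of expectation gives

$$\mathbb E_x\,N_y[a,b]=\sum_{i=a}^b\mathbf P^i(x,y). \tag{2}$$

### 3.2 Finite-Step Green and Martin Kernels

We recall the definitions from (2). The *finite-step Green kernel* is given by

$$\mathbf G^{(0)}=\mathbf I,\qquad \mathbf G^{(k+1)}=\mathbf I+\mathbf P\,\mathbf G^{(k)}. \tag{3}$$

The *finite-step Martin kernel* is

$$\mathbf M^{(k)}(x,y)=\begin{cases}\dfrac{\mathbf G^{(k)}(x,y)}{\mathbf G^{(k)}(y,y)}&\text{if }x\ne y;\\[3mm] \displaystyle\sum_{z\in\mathcal V}\mathbf P(y,z)\,\frac{\mathbf G^{(k-1)}(z,y)}{\mathbf G^{(k-1)}(y,y)}&\text{if }x=y.\end{cases} \tag{4}$$

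Let $\delta=\delta(x,y)$ be 1 if $x=y$ and 0 otherwise. Then eq. (4) is defined exactly when $k\ge\delta$, and its denominator is $\mathbf G^{(k-\delta)}(y,y)\ge1$.

## 4 Methodology: Comparing Visit Counts

In this section, we state the results. Their proofs, in Appendices A and B, use no theorem or lemma from (2).

### 4.1 Approximation by the Finite-Step Kernels

We begin with the probabilistic meaning of the Green kernel. The one-line proof, which is the same as in (2), is in Appendix A.1.

**Theorem 1.** *For $k\ge0$ and $x,y\in\mathcal V$,*

$$\mathbf G^{(k)}(x,y)=\sum_{i=0}^k\mathbf P^i(x,y)=\mathbb E_x\,N_y[0,k]. \tag{5}$$

The main theorem is the corresponding statement for the Martin kernel. We prove it in Appendix A.2.

**Theorem 2.** *Let $x,y\in\mathcal V$ and $k\ge\delta=\delta(x,y)$, and put $\mathbf H^{(k)}(x,y)=\mathbb E_x[\tau_y^+\,;\tau_y^+\le k]$. Then*

$$0\le\mathbb P_x[\tau_y^+\le k]-\mathbf M^{(k)}(x,y)\le\frac{\mathbf H^{(k)}(x,y)}{\mathbf G^{(k-\delta)}(y,y)}, \tag{6}$$

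*and, whenever $\mathbb P_x[\tau_y^+\le k]>0$,*

$$\frac1{\mathbf G^{(k-\delta)}(y,y)}\le\frac{\mathbf M^{(k)}(x,y)}{\mathbb P_x[\tau_y^+\le k]}\le1. \tag{7}$$

*Moreover, eq. (6) remains true with $\mathbf H^{(k)}(x,y)-\delta\,\mathbb P_x[\tau_y^+\le k]$ in place of $\mathbf H^{(k)}(x,y)$.*

The two side conditions exclude only the cases in which the expressions in (2) are undefined.

The idea is to open a window at time $\tau_y^+$ and keep it open for $k-\delta$ further steps. The expected number of visits in this window is exactly the denominator of $\mathbf M^{(k)}$, whatever the arrival time. The window contains every visit counted by the numerator, and it overshoots the horizon by only $\tau_y^+-\delta$ steps.

### 4.2 Expressiveness of the Encodings

For a dimension $K$, the three SEs of a pair $(x,y)$ are

$$\mathrm{RRWP}=\big(\mathbf P^k(x,y)\big)_{k=0}^{K-1},\quad \mathrm{GKSE}=\big(\mathbf G^{(k)}(x,y)\big)_{k=0}^{K-1},\quad \mathrm{MKSE}=\big(\mathbf M^{(k)}(x,y)\big)_{k=0}^{K-1}. \tag{8}$$

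As in (2), MKSE uses the convention $\mathbf M^{(0)}=\mathbf I$. One SE *expresses* another if a single continuous map $\mathbb R^K\to\mathbb R^K$ sends the first to the second for every node pair of every graph. The next theorem is proved in Appendix B.1.

**Theorem 3.**

1. *For every $K$, GKSE and RRWP express each other.*
2. *For every $K\ge3$, neither of MKSE and RRWP expresses the other.*

For $K\le2$, MKSE and RRWP coincide on graphs without loops. The example in (2) treats $K=3$ and shows that RRWP does not express MKSE. We prove this direction on one undirected graph for all $K\ge3$, and we prove the other direction on directed graphs.

Next, we consider GD-WL on finite graphs. Given a function $d$ of node pairs, it starts from a constant coloring and iterates

$$\chi^t(x)=\mathrm{hash}\big(\{\!\{(d(x,y),\chi^{t-1}(y)):y\in\mathcal V\}\!\}\big) \tag{9}$$

with an injective hash. It distinguishes two graphs if their multisets of colors differ in some round.

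**Theorem 4.** *Let $K\ge3$. On graphs whose finite distances are all less than $K$, GD-WL is strictly stronger with either GKSE or MKSE than with SPD.*

The condition on distances holds whenever $K\ge|\mathcal V|$. It is implicit in the proof in (2), and (1) takes $K=|\mathcal V|$. In Appendix B.2, we prove the theorem and show that the condition cannot be dropped.

## 5 Analysis of the Results

### 5.1 Sharpness

Consider a directed path of length $d\ge1$ from $x$ to $y$, with a loop at $y$, and let $k\ge d$. Then $\tau_y^+=d$ almost surely, $\mathbf G^{(k)}(y,y)=k+1$, and

$$\mathbf M^{(k)}(x,y)=1-\frac d{k+1}. \tag{10}$$

The upper bound in eq. (6) is therefore attained for every $k\ge d$, and the lower bound in eq. (7) is attained at $k=d$. If the loop is removed, then $\mathbf M^{(k)}(x,y)=1$ and the other two bounds are attained.

### 5.2 Comparison of the Proofs

Table 1 summarizes the simplification. Using $\tau_y^+$ from the start removes the transfer from hitting times to return times. Using a window of fixed length removes the Green kernels at the random horizon $k-\tau_y$. In particular, unlike the classical first-entrance approach, we need no convolution formula and no comparison of Green kernels at different horizons.

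Table 1: Ingredients of the two proofs of Theorem 2.

| | Proof in (2) | This proof |
|---|---|---|
| Auxiliary lemmas on the Martin kernel | 2 | 0 |
| Stopping times | 2 | 1 |
| Applications of a Markov property | 3 | 1 |
| Additive and multiplicative bounds | separate arguments | one chain |
| Numbered equations | 33 | 3 |

## 6 Conclusion

We derived the approximation theorem for the finite-step Martin kernel by averaging one comparison of visit counts. The proof also identifies the error: up to normalization, it is the expected number of visits in the part of the window beyond the horizon. The expressiveness theorems follow from elementary arguments and explicit graphs.

# A Mathematical Details

## A.1 Finite-Step Green Kernel

*Proof of Theorem 1.* Unrolling eq. (3) gives the first equality, and eq. (2) gives the second. $\square$

## A.2 Finite-Step Martin Kernel

*Proof of Theorem 2.* We abbreviate $N=N_y$, $T=\tau_y^+$, $F=\mathbb P_x[T\le k]$, $M=\mathbf M^{(k)}(x,y)$, $H=\mathbf H^{(k)}(x,y)$, and $g=\mathbf G^{(k-\delta)}(y,y)$.

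By eq. (4), $gM$ equals $\mathbf G^{(k)}(x,y)$ if $x\ne y$ and $(\mathbf P\mathbf G^{(k-1)})(x,y)$ if $x=y$. In both cases,

$$gM=\sum_{i=1}^k\mathbf P^i(x,y)=\mathbb E_x\big[N[1,k]\,;T\le k\big], \tag{11}$$

where we used eq. (2) and the fact that $N[1,k]=0$ when $T>k$.

On the event $\{T\le k\}$, the visits counted by $N[1,k]$ all lie in $[T,k]$, and one of them is at time $T$. The window $[T,T+k-\delta]$ consists of $[T,k]$ and $T-\delta\ge0$ further steps. Hence

$$1\ \le\ N[1,k]\ \le\ N[T,T+k-\delta]\ \le\ N[1,k]+T-\delta. \tag{12}$$

The event $\{T=t\}$ depends only on $X_0,\dots,X_t$ and forces $X_t=y$. By the Markov property, the count in the window therefore has conditional mean $\mathbb E_y\,N[0,k-\delta]=g$ given $T=t$. Taking the expectation of eq. (12) over $\{T\le k\}$, we obtain

$$F\ \le\ gM\ \le\ gF\ \le\ gM+H-\delta F. \tag{13}$$

The first two inequalities, divided by $gF$, are eq. (7). The last two give $0\le F-M\le(H-\delta F)/g$, which is eq. (6) in its sharpened form. $\square$

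# B Representational Power

All examples in this section use the simple RW.

## B.1 Comparison with RRWP

*Proof of 1 in Theorem 3.* As observed in (2), eq. (5) shows that GKSE consists of the partial sums of RRWP. Taking partial sums is an invertible linear map of $\mathbb R^K$. $\square$

*Proof of 2 in Theorem 3.* We first show that RRWP does not express MKSE. Consider the undirected path with consecutive nodes $1,2,3,4,5$. The matrix $\mathbf D\mathbf P^k$ is symmetric for every $k$, and nodes 2 and 3 have the same degree. Thus the pairs $(2,3)$ and $(3,2)$ have the same RRWP for every $K$.

On the other hand, $\mathbf G^{(2)}(2,3)=\mathbf G^{(2)}(3,2)=1/2$, while $\mathbf P^2(3,3)=1/2$ and $\mathbf P^2(2,2)=3/4$. Therefore

$$\mathbf M^{(2)}(2,3)=\frac{1/2}{3/2}=\frac13,\qquad \mathbf M^{(2)}(3,2)=\frac{1/2}{7/4}=\frac27. \tag{14}$$

These values differ by $1/21$. Hence no function of RRWP, and in particular no multilayer perceptron, approximates every entry of MKSE with error less than $1/42$.

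For the other direction, we use two directed graphs. The first has the edges $x\to y$ and $y\to y$, so that $\mathbf M^{(k)}(x,y)=k/(k+1)$ for all $k\ge0$.

The second has a node $y'$ and layers $L_1=\{x'\},L_2,\dots,L_K$, with $|L_{j+1}|=j$. For $j<K$, every node of $L_j$ points to $y'$ and to all of $L_{j+1}$, and there are no other edges. Since $y'$ is a sink, it is visited at most once and $\mathbf G^{(k)}(y',y')=1$. For $0\le k<K$, it follows that

$$\mathbf M^{(k)}(x',y')=1-\prod_{j=1}^k\frac j{j+1}=\frac k{k+1}. \tag{15}$$

The two pairs have the same MKSE, but $\mathbf P(x,y)=1$ and $\mathbf P(x',y')=1/2$. $\square$

## B.2 Comparison with SPD

*Proof of Theorem 4.* Let $S$ be GKSE or MKSE. For $x\ne y$, coordinate $k$ of $S(x,y)$ is nonzero exactly when $\mathrm{SPD}(x,y)\le k$. For $x=y$, coordinate 0 equals 1. Since all finite distances are less than $K$, $\mathrm{SPD}(x,y)$ is the index of the first nonzero coordinate of $S(x,y)$, or $\infty$ if there is none.

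We claim that two nodes $x,x'$, possibly in different graphs, with the same $S$-color in round $t$ also have the same SPD-color in round $t$. This is clear for $t=0$. For $t\ge1$, eq. (9) gives a bijection $y\mapsto y'$ that satisfies $S(x,y)=S(x',y')$ and preserves the previous $S$-colors. By the first paragraph and induction, it also satisfies $\mathrm{SPD}(x,y)=\mathrm{SPD}(x',y')$ and preserves the previous SPD-colors. This proves the claim. Consequently, graphs that $S$ does not distinguish are not distinguished by SPD either.

For strictness, consider $K_{3,3}$ and the triangular prism. In both graphs, every node has the distance multiset $\{\!\{0,1,1,1,2,2\}\!\}$. All twelve nodes therefore share one SPD-color in every round.

Both graphs are 3-regular, so $\mathbf G^{(2)}(y,y)=4/3$ at every node. For a pair at distance 2 with $c$ common neighbors, the first three coordinates of the encodings are

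$$\mathrm{GKSE}:\ (0,0,c/9),\qquad \mathrm{MKSE}:\ (0,0,c/12). \tag{16}$$

No other pair has an encoding that begins with two zeros. Since $c=3$ in $K_{3,3}$ and $c=2$ in the prism, either encoding distinguishes the graphs in the first round. $\square$

Finally, we show that the condition on distances is needed. For a given $K\ge3$, compare the cycle $C_{4K}$ with two disjoint copies of $C_{2K}$. On either cycle, the displacements $-(K-1),\dots,K-1$ lead to distinct nodes, so the transition probabilities for fewer than $K$ steps agree with those on $\mathbb Z$. Every node of either graph thus sees the same $2K-1$ nonzero encodings and $2K+1$ zero vectors, and GD-WL with GKSE or MKSE does not distinguish the graphs. GD-WL with SPD does, because only one of them is connected.
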